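# Sparse Objective Perturbation and the Price of Private Safety Constraints in Tabular Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies safe multi-agent reinforcement learning in which each agent's reward and safety constraints must stay confidential although the joint policy becomes public. A differentially private policy cannot honor every constraint, and we determine how many agents must be left unsafe. Consider discounted tabular problems with $n$ agents, $S$ states and $A$ joint actions that admit a safe policy. Under $(\varepsilon,\delta)$-differential privacy, the minimax number of agents whose normalized constraints are violated by more than $\alpha$ is
$$\min\Big\{n,\ \frac1\varepsilon\min\Big\{\frac{\sqrt S}{\alpha}+\frac1{\alpha^2},\ SA\Big\}\Big\}$$
up to logarithmic factors, for $\alpha\le 1/32$, $\varepsilon\le1$ and $0<\delta\le 1/(256n)$. The discount factor does not appear. Our algorithm, *Safe SOP*, uses a public transition model and a trusted computation, and returns a correlated stationary policy. Whenever its safety bound is nontrivial, the team return is also within $\alpha$ of optimal. The analysis rests on a result of independent interest: for a class of convex objectives on a nondegenerate polytope, Gumbel perturbation needs noise that scales with the square root of the number of *equations*, plus a curvature term, rather than with the number of variables.

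## Introduction

In safe reinforcement learning (RL), a policy must maximize a return while keeping other long-term quantities within limits. In multi-agent RL (MARL), these limits belong to different parties, and they are often sensitive. They may describe a household's demand, a patient's condition or a machine's weak points. The joint policy, on the other hand, is carried out in plain view.

### Background of Safe Multi-Agent RL

Lu et al. (2021) formulated safe MARL as a networked constrained Markov decision process (CMDP). Every agent sees the states and actions, whereas rewards and constraints are known only to their owners. They analyzed the convergence of a decentralized primal-dual policy gradient method to stationary points. Later work showed that the problem over product policies is NP-hard and has a duality gap (Chen, Zhou, and Huang 2024), and developed scalable methods for separable dynamics (Amaya-Corredor, Calvo-Fullana, and Jonsson 2026).

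Storing a constraint locally does not keep it secret, because a policy that satisfies the constraint carries information about it. We ask how much safety must be given up if the privacy in this model is made a formal guarantee.

### Related Work

Differential privacy (DP) has been studied for users' trajectories in RL (Vietri et al. 2020) and for reward functions (Benvenuti et al. 2024). If only small changes in the thresholds must be hidden, tightening the constraints preserves feasibility (Muñoz Medina et al. 2021). Here an agent's entire constraint must be hidden.

The closest work is that of Hsu et al. (2014). They observed that a constraint-private linear program must violate some constraints, and bounded their number by multiplicative weights with a private oracle. Exact solvers drop a number of constraints that is polynomial in the number of variables (Kaplan et al. 2025; Ene et al. 2025), which here is $SA$. Table 1 shows what general-purpose methods give for our problem. Each pays either $S$ or a power of $A$, and $A$ is exponential in the number of agents that act.

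| Approach | Agents left $\alpha$-unsafe |
|---|---|
| Exponential mechanism on a net (McSherry and Talwar 2007) | $SA/\varepsilon$ |
| Noisy mirror descent (Talwar, Thakurta, and Zhang 2014) | $\sqrt{SA}/(\alpha\varepsilon)$ |
| Multiplicative weights with private selection of a deterministic policy (Hsu et al. 2014) | $S\log A/(\alpha^2\varepsilon)$ |
| **Safe SOP (this work)** | $\sqrt S\log A/(\alpha\varepsilon)+(\log A)^{3/2}/(\alpha^2\varepsilon)$ |
| **Lower bound (this work)** | $\min\{n,\ (\sqrt S/\alpha+1/\alpha^2)\log A/\varepsilon,\ SA/\varepsilon\}$ |

Table 1: Bounds for feasible tabular problems, omitting logarithms other than $\log A$. The first three rows are our specializations of the cited methods.

Our mechanism is a form of objective perturbation (Chaudhuri, Monteleoni, and Sarwate 2011; Kifer, Smith, and Thakurta 2012), and we use the change-of-variables argument of that literature. One-shot Gumbel noise is known to save a square root for top-$k$ selection (Durfee and Rogers 2019) and for spanning trees (Pagh et al. 2025). Those proofs reduce the mechanism to a sequence of greedy choices, which general polytopes do not offer. Our likelihood-ratio identities resemble those for Poisson stopping sets (Zuyev 1999). The lower bound adapts the fingerprinting method (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015).

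### Main Contributions

To our knowledge, this is the first characterization of the trade-off between privacy and safety in this model.

- (Optimality) For feasible tabular problems in the parameter range of the abstract, our upper and lower bounds match up to logarithmic factors. For $S\ge\alpha^{-2}\log A$, the linear dependence on $\log A$ is also tight.
- (No horizon dependence) For normalized returns, the bounds are the same at every discount factor. Neither mixing nor a Slater condition is required.
- (Generality) The privacy theorem applies to any nondegenerate polytope in the simplex defined by $k$ equations. For smooth Lipschitz convex losses of linear predictors, it gives excess empirical risk $\sqrt k/(n\varepsilon)+(n\varepsilon)^{-2/3}$ up to logarithms.

The guarantee concerns the published policy, which may correlate the agents' actions through a public coin. All proofs are in the supplemental material.

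## Safe MARL with Private Agents

This section gives the model, the privacy requirement and the penalized problem that we solve.

### Multi-Agent CMDP with Private Types

**Definition 1** (Multi-agent CMDP). *The environment consists of a set of $S$ states, a set $\prod_i\mathcal A_i$ of $A$ joint actions, a transition kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. The type of agent $i\in[n]$ consists of a reward $R_i$, safety signals $C_{i1},\dots,C_{im}$ and thresholds $c_{i1},\dots,c_{im}$. Rewards and signals are functions of the state and joint action, known to their owner.*

An agent with $|\mathcal A_i|=1$ is affected by the system but does not act on it. A policy $\pi$ has the normalized occupancy measure
$$x^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s^t=s,\ a^t=a).$$
With $\bar R=n^{-1}\sum_iR_i$, the team's problem is
$$\mathrm{OPT}=\max_\pi\ \langle\bar R,x^\pi\rangle\quad\text{s.t.}\quad\langle C_{il},x^\pi\rangle\ge c_{il}\quad\forall i,l.\tag{1}$$
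The maximum is over all joint policies, so it is at least the optimum over product policies. The occupancy measures form the polytope
$$\mathcal X(P,\rho)=\Big\{x\ge0:\ \sum_ax(s,a)-\gamma\sum_{s',a'}P(s|s',a')x(s',a')=(1-\gamma)\rho(s)\ \ \forall s\Big\}.\tag{2}$$
Each of its points has $\|x\|_1=1$ and is attained by the stationary policy $\pi(a|s)\propto x(s,a)$ (Altman 1999). We call agent $i$ *$\alpha$-unsafe* under $\pi$ if $\langle C_{il},x^\pi\rangle<c_{il}-\alpha$ for some $l$.

**Definition 2** (Privacy and its price). *A randomized map $\mathcal M$ from type profiles to policies is $(\varepsilon,\delta)$-DP if*
$$\mathbb P(\mathcal M(\mathcal D)\in\mathcal O)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in\mathcal O)+\delta$$
*for all events $\mathcal O$ and all profiles $\mathcal D,\mathcal D'$, feasible or not, that differ in one agent's type. The price of privacy is*
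$$U^\star=\sup_{\text{environment}}\ \inf_{\mathcal M}\ \sup_{\mathcal D\text{ feasible}}\ \mathbb E\big[\text{number of $\alpha$-unsafe agents under }\mathcal M(\mathcal D)\big].$$
*The environment has discount factor $\gamma$, at most $S$ states and at most $A$ joint actions. Types take values in $[0,1]$, and $\mathcal M$ ranges over the $(\varepsilon,\delta)$-DP maps.*

### Primal-Dual Formulation

Fix an accuracy $\zeta>0$, a smoothing parameter $\mu>0$ and a budget $U>0$. We add a common slack $\sigma\in[0,1]$ and write $z=(x,\sigma,\sigma')$, where $\sigma'=1-\sigma$. Define
$$g_{il}(z)=c_{il}-\langle C_{il},x\rangle-\sigma-2\zeta,\qquad\varphi_i(z)=\mu\log\Big(1+\sum_le^{g_{il}(z)/\mu}\Big).$$
The function $\varphi_i$ is agent $i$'s part of the Lagrangian, maximized over its own multipliers with entropic smoothing. The maximizers are
$$\lambda_{il}(z)=\frac{e^{g_{il}(z)/\mu}}{1+\sum_{l'}e^{g_{il'}(z)/\mu}},\qquad\sum_l\lambda_{il}(z)\le1.$$
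For a reward weight $w\ge0$, we minimize the convex function
$$F_w(z)=\Phi(z)-w\langle\bar R,x\rangle,\qquad\Phi(z)=U\sigma+\sum_i\varphi_i(z).\tag{3}$$
The cap on each agent's multipliers limits its influence. The price $U$ on the slack limits the sum of all multipliers, even on infeasible profiles.

### Main Challenges

Three obstacles stand between (3) and the optimal bound.

- Hiding all $SA$ coordinates of a gradient takes noise of order $\sqrt{SA}$.
- Selecting actions privately state by state goes through value functions, whose errors accumulate over the horizon.
- Publishing a new best response in each of $\alpha^{-2}$ primal-dual rounds costs another factor $1/\alpha$.

## Private Safe CMDP Algorithm

We first describe the perturbation for a general polytope and then apply it to (3).

### Sparse Objective Perturbation

Let $\mathcal Z=\{z\in\mathbb R^d:z\ge0,\ Mz=b\}$ be nonempty, with $M\in\mathbb R^{k\times d}$ and $\|z\|_1\le2$ on $\mathcal Z$. We call $\mathcal Z$ *nondegenerate* if, for every $z\in\mathcal Z$, the columns of $M$ indexed by the support of $z$ have rank $k$.

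Let $G_1,\dots,G_d$ be independent Gumbel variables, so that $\mathbb P(G_j\le t)=\exp(-e^{-t})$. For a convex function $F$ and parameters $\tau,N>0$, define
$$\mathrm{SOP}(F)=\arg\min_{z\in\mathcal Z}\ F(z)+\tau\Omega(z)-\tau\langle G,z\rangle,\qquad\Omega(z)=\sum_j\int_0^{z_j}\log(1+Nt)\,dt.\tag{4}$$
Under the conditions of Theorem 3 below, the minimizer has only $O(N)$ nonzero coordinates with high probability. Its privacy loss behaves like a centered sum over these coordinates, although they are selected jointly and depend on the data.

### Safe SOP

The algorithm works with a public model $(\hat P,\hat\rho)$. It applies (4) on
$$\mathcal Z=\mathcal X(\hat P,\hat\rho)\times\{(\sigma,\sigma')\ge0:\ \sigma+\sigma'=1\},$$
so that $d=SA+2$ and $k=S+1$. Its parameters are
$$\begin{gathered}\zeta=\frac\alpha5,\quad\mu=\frac\zeta{\log(2nm)},\quad K=\Big\lceil\log_2\frac1\zeta\Big\rceil,\quad\ell=\log\frac{8m}{\zeta\delta},\quad L=4\log\frac{SAnm}{\zeta\delta},\\ N=S+\frac{256L}{\zeta\mu},\quad\tau=\frac{192(K+1)\sqrt{N\ell}}\varepsilon,\quad E=7\tau L,\quad U=\frac{9E}\zeta.\end{gathered}\tag{5}$$
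A small reward weight may lose return, and a large one may sacrifice too many agents. We therefore try a doubling sequence of weights and interpolate.

**Algorithm 1** Safe SOP

1. For $r=0,\dots,K$, using fresh noise each time:
   - set $w_r=2^rE$ and compute $z^r=\mathrm{SOP}(F_{w_r})$;
   - let $\hat b_r$ be $\Phi(z^r)$ plus Laplace noise of scale $\tau$.
2. If $\hat b_r\le4E$ for all $r$, set $z=z^K$.
3. Otherwise let $r$ be the first index with $\hat b_r>4E$. If $r=0$, set $z=z^0$. If $r\ge1$, set $z=(1-t)z^{r-1}+tz^r$ with $t=3E/\hat b_r$.
4. Writing $z=(x,\sigma,\sigma')$, publish $\pi(a|s)\propto x(s,a)$.

## Performance Analysis of Safe SOP

Throughout, $n,A\ge2$, $\alpha,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $S,n,m,1/\alpha,1/\delta$, but none in $A$ or $1/(1-\gamma)$.

### Assumptions

**Assumption 1.** *All rewards, safety signals and thresholds take values in $[0,1]$.*

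**Assumption 2.** *The model $(\hat P,\hat\rho)$ does not depend on the types, and $\hat\rho$ has full support. Its occupancy measures satisfy $|\langle f,\hat x^\pi-x^\pi\rangle|\le\alpha/5$ for every stationary $\pi$ and every $f\in[0,1]^{SA}$.*

If the environment is known, take $\hat P=P$ and mix $\rho$ with weight $\zeta$ of the uniform distribution. Otherwise it suffices to estimate $\rho$ within $\zeta$, and each row of $P$ within $(1-\gamma)\zeta$, in $\ell_1$ norm. Transitions are public, so sampling them from a simulator costs no privacy.

**Assumption 3.** *Problem (1) is feasible.*

### The Price of Privacy

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $n\ge U$. Then Safe SOP is $(\varepsilon,\delta)$-DP. If Assumption 3 also holds, then with probability at least $1-\delta$ its output satisfies $\langle\bar R,x^\pi\rangle\ge\mathrm{OPT}-\alpha$, and the number of $\alpha$-unsafe agents is at most*
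$$U=\tilde O\left(\frac{\sqrt S\,\log A}{\alpha\varepsilon}+\frac{(\log A)^{3/2}}{\alpha^2\varepsilon}\right).\tag{6}$$

For the converse, define
$$\Psi=\min\Big\{\Big(\frac{\sqrt S}\alpha+\frac1{\alpha^2}\Big)\log A,\ SA\Big\}.$$

**Theorem 2.** *There is a universal constant $c>0$ such that, for $\alpha\le1/32$, $\delta\le1/(256n)$ and every $\gamma$ and $m$,*
$$U^\star\ge c\,\min\Big\{n,\ \frac{\Psi}{\varepsilon\log^3(2n)}\Big\}.$$
*This holds even for profiles that admit a safe stationary product policy.*

**Corollary 1.** *For $\alpha\le1/32$ and $\delta\le1/(256n)$, the price $U^\star$ equals $\min\{n,\Psi/\varepsilon\}$ up to a factor $\tilde O(\sqrt{\log A})$. If also $S\ge\alpha^{-2}\log A$, then*
$$U^\star=\tilde\Theta\left(\min\Big\{n,\ \frac{\sqrt S\,\log A}{\alpha\varepsilon}\Big\}\right).$$

*Remark 1.* Agents with identical constraints are safe or unsafe together. Hence Safe SOP protects *every* agent when each set of constraints is shared by more than $U$ agents.

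*Remark 2.* If all agents act and the constraints may refer to individual actions, then $A\ge2^n$. The proof of Theorem 2 shows that $n/6$ agents may then be unsafe on average. In contrast, suppose the agents share $A_0$ actions, and it is public that only the histogram of the joint action matters. Keeping one joint action per histogram gives $\log A\le A_0\log(n+1)$. With the other parameters fixed, (6) is then polylogarithmic in $n$.

*Remark 3.* The noise and the intermediate computations in (4) must stay hidden, and we analyze exact minimizers. This is the central model of DP. Its trusted computation is the kind of task for which secure multi-party computation is designed (Goldreich, Micali, and Wigderson 1987). We claim no privacy for exchanging gradients in the clear, and no safety while the model is being estimated. Theorem 2 applies to every protocol on every network.

### Privacy of the Perturbation

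The next theorem does not involve MDPs, and the number of variables $d$ does not appear in its bound.

**Theorem 3.** *Let $\mathcal Z$ be nondegenerate, and let $F,F'$ be convex and twice continuously differentiable. Suppose that:*

1. *For a fixed finite set $\mathcal V\subset[-1,1]^d$, we have $\nabla F'(z)-\nabla F(z)\in\Delta\cdot\mathrm{conv}\,\mathcal V$ on $\mathcal Z$.*
2. *On $\mathcal Z$, we have $\nabla^2F(z)\preceq\nabla^2F'(z)+\Gamma(z)$, where $\Gamma(z)\succeq0$ has diagonal entries at most $\beta$.*
3. *With probability at least $1-\delta_0$, the diagonal entries of $\nabla^2F$ at the point $\mathrm{SOP}(F)$ are at most $\tau N/4$.*

*If $\ell\ge1$, $N\ge\max\{k,\ell\}$ and $\tau\ge24(\Delta\sqrt{N\ell}+\beta)/\varepsilon$, then for every event $\mathcal O$,*
$$\mathbb P(\mathrm{SOP}(F)\in\mathcal O)\le e^\varepsilon\,\mathbb P(\mathrm{SOP}(F')\in\mathcal O)+\delta_0+(|\mathcal V|+2)e^{-\ell}.$$

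**Corollary 2.** *Let $\mathcal Z$ be nondegenerate and contained in the probability simplex. Let record $i\in[n]$ be a loss $f_i(\langle v_i,z\rangle)$, where $\|v_i\|_\infty\le1$, $f_i\in C^2$, $|f_i'|\le1$ and $0\le f_i''\le1$. With suitable parameters, SOP is $(\varepsilon,\delta)$-DP, and its expected excess average loss is at most*
$$\Big(\frac{\sqrt k}{n\varepsilon}+\frac1{(n\varepsilon)^{2/3}}\Big)\,\mathrm{polylog}(d,n,1/\delta).$$

For $k=1$ this is the rate of private Frank–Wolfe (Talwar, Thakurta, and Zhang 2014). That method pays for the logarithm of the number of vertices, which can be of order $k$, so its guarantee needs $n\varepsilon\gtrsim k$. Corollary 2 needs only $n\varepsilon\gtrsim\sqrt k$, up to logarithms.

## Concluding Remarks

We have determined, up to logarithmic factors, how many agents a private policy must leave unsafe in a feasible tabular multi-agent CMDP. For large state spaces the price is $\sqrt S\log A/(\alpha\varepsilon)$, capped at $n$, at every discount factor. It is attained by solving $O(\log(2/\alpha))$ perturbed convex programs. A factor $\sqrt{\log A}$ remains open in the $\alpha^{-2}$ term, as does the price when the output must be a product policy.

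## Ethical Impact

Privacy and safety conflict, and the cost falls on agents whose needs few others share. Each agent can check the published policy against its own constraints. A deployment should give a remedy to those who find themselves unsafe.

## References

Altman, E. 1999. *Constrained Markov Decision Processes*. CRC Press.

Amaya-Corredor, S.; Calvo-Fullana, M.; and Jonsson, A. 2026. Scalable constrained multi-agent reinforcement learning via state augmentation and consensus for separable dynamics. *arXiv:2605.30461*.

Benvenuti, A.; et al. 2024. Differentially private reward functions for Markov decision processes. In *Proc. of IEEE CCTA*.

Bun, M.; Ullman, J.; and Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. In *Proc. of STOC*.

Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. D. 2011. Differentially private empirical risk minimization. *Journal of Machine Learning Research* 12.

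Chen, Z.; Zhou, Y.; and Huang, H. 2024. On the hardness of constrained cooperative multi-agent reinforcement learning. In *Proc. of ICLR*.

Durfee, D.; and Rogers, R. 2019. Practical differentially private top-k selection with pay-what-you-get composition. In *Proc. of NeurIPS*.

Dwork, C.; and Roth, A. 2014. *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; and Vadhan, S. 2015. Robust traceability from trace amounts. In *Proc. of FOCS*.

Ene, A.; Nguyen, H. L.; Nguyen, T. D.; and Vladu, A. 2025. Solving linear programs with differential privacy. In *Proc. of APPROX/RANDOM*.

Goldreich, O.; Micali, S.; and Wigderson, A. 1987. How to play any mental game. In *Proc. of STOC*.

Hsu, J.; Roth, A.; Roughgarden, T.; and Ullman, J. 2014. Privately solving linear programs. In *Proc. of ICALP*.

Kaplan, H.; Mansour, Y.; Moran, S.; Stemmer, U.; and Tur, N. 2025. On differentially private linear algebra. In *Proc. of STOC*.

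Kifer, D.; Smith, A.; and Thakurta, A. 2012. Private convex empirical risk minimization and high-dimensional regression. In *Proc. of COLT*.

Lu, S.; Zhang, K.; Chen, T.; Başar, T.; and Horesh, L. 2021. Decentralized policy gradient descent ascent for safe multi-agent reinforcement learning. In *Proc. of AAAI*.

McSherry, F.; and Talwar, K. 2007. Mechanism design via differential privacy. In *Proc. of FOCS*.

Muñoz Medina, A.; Syed, U.; Vassilvitskii, S.; and Vitercik, E. 2021. Private optimization without constraint violations. In *Proc. of AISTATS*.

Pagh, R.; Retschmeier, L.; Wu, H.; and Zhang, H. 2025. Optimal bounds for private minimum spanning trees via input perturbation. In *Proc. of PODS*.

Talwar, K.; Thakurta, A.; and Zhang, L. 2014. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. *arXiv:1411.5417*.

Vietri, G.; Balle, B.; Krishnamurthy, A.; and Wu, Z. S. 2020. Private reinforcement learning with PAC and regret guarantees. In *Proc. of ICML*.

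Zuyev, S. 1999. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability* 31(2).

## Supplemental Material

We use the following standard facts (Dwork and Roth 2014).

- Privacy parameters add under adaptive composition and are preserved by post-processing.
- Adding Laplace noise of scale $\tau$ to a statistic of sensitivity $\Delta$ is $(\Delta/\tau,0)$-DP.
- For profiles that differ in $j$ types, an $(\varepsilon,\delta)$-DP map satisfies the DP inequality with parameters $(j\varepsilon,\,je^{j\varepsilon}\delta)$.
- For a loss of sensitivity one on a finite set $\mathcal R$, the exponential mechanism is $(\varepsilon,0)$-DP and has expected excess loss at most $2(\log|\mathcal R|+1)/\varepsilon$.

### Proof of Theorem 3

Call a function $H$ *admissible* if it is $C^2$ near $\mathcal Z$ and $\nabla^2H\succ0$ on $\mathcal Z$. For $z\in\mathcal Z$ and $y\in\mathbb R^k$, put
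$$B=\mathrm{supp}\,z,\qquad t=\nabla H(z)+M^\top y,\qquad u_j=e^{-t_j}.$$
Let the columns of $Q=Q_B$ be an orthonormal basis of $\{v:Mv=0,\ \mathrm{supp}\,v\subseteq B\}$. By nondegeneracy this space has dimension $|B|-k$. Empty determinants equal one.

By the KKT conditions, $z$ minimizes $H(z)-\langle G,z\rangle$ on $\mathcal Z$ if and only if some $y$ satisfies
$$G_j=t_j\quad(j\in B),\qquad G_j\le t_j\quad(j\notin B).\tag{7}$$
The minimizer is unique by strict convexity, and $y$ is unique by nondegeneracy.

**Lemma 1.** *There is a measure on $\mathcal Z\times\mathbb R^k$, not depending on $H$, with respect to which the pair $(z,y)$ has the positive density*
$$p_H(z,y)=\det\big(Q^\top\nabla^2H(z)\,Q\big)\,\exp\Big(-\sum_{j\in B}t_j-\sum_{j=1}^du_j\Big).\tag{8}$$

*Proof.* Fix $B$, and let $\mathcal Z_B$ be the set of points of $\mathcal Z$ with support $B$. If nonempty, it is relatively open in an affine space whose directions are the columns of $Q$. Consider the $C^1$ map $(z,y)\mapsto t_B$ from $\mathcal Z_B\times\mathbb R^k$ to $\mathbb R^B$.

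This map is injective. If two pairs have the same image, taking the inner product with $z-z'$ gives $\langle\nabla H(z)-\nabla H(z'),z-z'\rangle=0$. Hence $z=z'$, and then $y=y'$.

Split $\mathbb R^B$ into $\ker M_B$ and its orthogonal complement. Since $Q^\top M^\top=0$, the Jacobian is block triangular. Its absolute determinant is $\kappa_B\det(Q^\top\nabla^2H\,Q)$, where $\kappa_B=\det(M_BM_B^\top)^{1/2}>0$.

Now use (7) and the independence of the $G_j$. Each $j\in B$ contributes the Gumbel density $e^{-t_j-u_j}$, and each $j\notin B$ contributes the probability $e^{-u_j}$. Changing variables gives (8) with respect to $\kappa_B$ times Lebesgue measure on $\mathcal Z_B\times\mathbb R^k$. Sum these measures over $B$. ∎

From now on $H=F/\tau+\Omega$ and $(z,y)\sim p_H$, so that $z$ has the law of $\mathrm{SOP}(F)$. For every admissible $\tilde H$, the ratio $p_{\tilde H}/p_H$ has mean one. Markov's inequality gives
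$$\mathbb P\big(\log(p_{\tilde H}/p_H)\ge\ell\big)\le e^{-\ell}.\tag{9}$$

We also need a trace bound. Let $\Sigma=Q^\top\nabla^2\Omega\,Q$. The matrix $\nabla^2\Omega$ is diagonal with entries $(z_j+1/N)^{-1}$, and $(\nabla^2\Omega)^{1/2}Q\Sigma^{-1}Q^\top(\nabla^2\Omega)^{1/2}$ is an orthogonal projection supported on $B$. So for every $\Gamma\succeq0$,
$$\mathrm{tr}\big(\Sigma^{-1}Q^\top\Gamma Q\big)\le\sum_{j\in B}\Big(z_j+\frac1N\Big)\Gamma_{jj}\le\Big(2+\frac{|B|}N\Big)\max_j\Gamma_{jj}.\tag{10}$$

**Lemma 2.** *Let $T=\sum_ju_j$ and $Y(v)=\sum_{j\in B}v_j-\sum_ju_jv_j$. With probability at least $1-\delta_0-(|\mathcal V|+2)e^{-\ell}$,*
$$|B|\le10N,\qquad T\le16N,\qquad Y(v)\le8\sqrt{N\ell}\quad\text{for all }v\in\mathcal V.$$

*Proof.* We apply (9) to $|\mathcal V|+2$ functions $\tilde H$. We work outside their exceptional events and on the event of condition 3.

*Support.* Take $\tilde H=H+\Omega$. This raises $t_j$ by $\log(1+Nz_j)\ge0$. These increments sum to at most $2N$, and no $u_j$ increases. With $\Xi=Q^\top\nabla^2F\,Q/\tau\succeq0$,
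$$\frac{p_{\tilde H}}{p_H}\ge\frac{\det(2\Sigma+\Xi)}{\det(\Sigma+\Xi)}\,e^{-2N}\ge2^{|B|-k}\exp\big(-\mathrm{tr}(\Sigma^{-1}\Xi)-2N\big).$$
By (10) and condition 3, the trace is at most $N/2+|B|/4$. Therefore
$$\big(\log2-\tfrac14\big)|B|\le k\log2+\tfrac52N+\ell\le4.2N,$$
which gives $|B|\le10N$.

*Total mass.* For fixed $c\in\mathbb R^d$, the function $\tilde H=H-\langle c,\cdot\rangle$ has the same Hessian as $H$. Thus
$$\log\frac{p_{\tilde H}}{p_H}=\sum_{j\in B}c_j-\sum_j(e^{c_j}-1)u_j.\tag{11}$$
Taking every $c_j=-\log2$ gives $T/2-|B|\log2\le\ell$. Hence $T\le16N$.

*Fluctuations.* For $v\in\mathcal V$, take $c=\eta v$ with $\eta=\frac14\sqrt{\ell/N}\le\frac14$. Since $e^s-1\le s+s^2$ for $|s|\le1$, the right side of (11) is at least $\eta Y(v)-\eta^2T$. So $Y(v)\le\eta T+\ell/\eta\le8\sqrt{N\ell}$. ∎

Let $H'=F'/\tau+\Omega$ and $h=(\nabla F'(z)-\nabla F(z))/\tau$. Then $\|h\|_\infty\le\Delta/\tau\le1$. Define $\Xi'$ from $F'$ as $\Xi$ was defined from $F$. By (8),
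$$\log\frac{p_H}{p_{H'}}=\log\frac{\det(\Sigma+\Xi)}{\det(\Sigma+\Xi')}+\sum_{j\in B}h_j+\sum_ju_j(e^{-h_j}-1).$$

Work on the event of Lemma 2. By condition 2, the concavity of $\log\det$ and $\Xi'\succeq0$, the first term is at most $\mathrm{tr}(\Sigma^{-1}Q^\top\Gamma Q)/\tau$. By (10), this is at most $12\beta/\tau$.

The other two terms sum to at most $Y(h)+\|h\|_\infty^2T$. The vector $h$ depends on the outcome, but it lies in $(\Delta/\tau)\,\mathrm{conv}\,\mathcal V$, and $Y$ is linear. Consequently
$$\log\frac{p_H}{p_{H'}}\le\frac{12\beta+8\Delta\sqrt{N\ell}}\tau+\frac{16N\Delta^2}{\tau^2}\le\frac\varepsilon2+\frac{\varepsilon^2}{36}\le\varepsilon.$$
Integrate $p_H\le e^\varepsilon p_{H'}$ over the part of $\{z\in\mathcal O\}$ on which the bounds of Lemma 2 hold. This proves Theorem 3. ∎

### Proof of Theorem 1

**Preliminaries.** Since $\hat\rho>0$, the support of every $x\in\mathcal X(\hat P,\hat\rho)$ contains an action at each state. The corresponding columns form the invertible matrix $I-\gamma\hat P_\pi^\top$ of a deterministic policy $\pi$. At least one of $\sigma,\sigma'$ is positive. So $\mathcal Z$ is nondegenerate.

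Put $X=SAnm/(\zeta\delta)\ge40$. From (5) we have $2de^\ell\le16X$ and $1+N\le33X^2\log X$, and both are at most $X^4=e^L$. Together with $\zeta\le1/5$ and $L\ge\log(2nm)$, this gives
$$\ell+\log(2d)\le L,\qquad\log(1+N)\le L,\qquad N\ge\max\{k,\ell,\mu^{-2}\},\qquad K+1\le1/\zeta.$$
In particular, $\mathbb P(\|G\|_\infty>L)\le2de^{-L}\le e^{-\ell}$. Also $w_r\le2E/\zeta\le U\le n$ for all $r$.

With $v_{il}=(C_{il},1,0)$,
$$\nabla\varphi_i=-\sum_l\lambda_{il}v_{il},\qquad0\preceq\nabla^2\varphi_i\preceq\frac1\mu\sum_l\lambda_{il}v_{il}v_{il}^\top.\tag{12}$$

**Lemma 3.** *Let $\Lambda=\sum_{i,l}\lambda_{il}$ be evaluated at $\mathrm{SOP}(F_w)$. For every profile, $\|G\|_\infty\le L$ implies $\Lambda\le64\tau L/\zeta$.*

*Proof.* If $\sigma=1$, every $g_{il}$ is at most $-2\zeta$, so $\Lambda\le nme^{-2\zeta/\mu}\le1$. Otherwise it is feasible to move mass from $\sigma'$ to $\sigma$. The derivative of the objective in (4) along that direction is nonnegative, so
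$$0\le U-\Lambda+\tau\log(1+N)+2\tau L.$$
Hence $\Lambda\le63\tau L/\zeta+3\tau L\le64\tau L/\zeta$. ∎

**Privacy.** Change the type of agent $i$, and mark the new quantities by primes. We check the conditions of Theorem 3 for $F=F_{w_r}$.

1. By (12) and $w_r\le n$, condition 1 holds with $\Delta=3$ and
$$\mathcal V=\{0,\ (R_i-R_i',0,0)\}\cup\{v_{il},\,-v'_{il}:l\in[m]\}.$$
2. Condition 2 holds with $\Gamma=\nabla^2\varphi_i$ and $\beta=1/\mu$.
3. The diagonal of $\nabla^2F$ is at most $\Lambda/\mu$. By Lemma 3 and the choice of $N$, condition 3 holds with $\delta_0=e^{-\ell}$.

Let $\varepsilon_0=\varepsilon/(2K+2)$. Then $\tau=96\sqrt{N\ell}/\varepsilon_0\ge24(3\sqrt{N\ell}+1/\mu)/\varepsilon_0$. So each $z^r$ is $(\varepsilon_0,(2m+5)e^{-\ell})$-DP.

Since $0\le\varphi_i\le1+\mu\log(1+m)\le2$, each $\hat b_r$ is $(\varepsilon_0,0)$-DP given $z^r$. Composition gives total parameters $\varepsilon$ and $(K+1)(2m+5)e^{-\ell}\le\delta$. Steps 2–4 are post-processing.

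**Accuracy of each solve.** With probability at least $1-2(K+1)e^{-\ell}\ge1-\delta$, every Gumbel vector has $\|G\|_\infty\le L$ and every $|\hat b_r-\Phi(z^r)|$ is at most $E$. Assume this event.

Let $x^*$ be the model occupancy measure of a stationary solution of (1). Put $z^*=(x^*,0,1)$ and $V^*=\langle\bar R,x^*\rangle$. Assumption 2 gives $V^*\ge\mathrm{OPT}-\zeta$ and $g_{il}(z^*)\le-\zeta$. Hence $\Phi(z^*)\le\mu nme^{-\zeta/\mu}\le\tau L$.

On $\mathcal Z$ we have $0\le\Omega\le2L$ and $|\langle G,z\rangle|\le2L$. Comparing $z^r$ with $z^*$ in (4) gives $F_{w_r}(z^r)\le F_{w_r}(z^*)+6\tau L$. Therefore
$$0\le\Phi(z^r)\le w_r\big(\langle\bar R,x^r\rangle-V^*\big)+E.\tag{13}$$

**The selected point.** We claim that
$$\Phi(z)\le9E,\qquad\langle\bar R,x\rangle\ge V^*-\zeta.\tag{14}$$
If Step 2 applies, then $\Phi(z^K)\le5E$, and (13) gives $\langle\bar R,x^K\rangle\ge V^*-E/w_K\ge V^*-\zeta$.

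Suppose Step 3 applies. By (13), $\Phi(z^0)\le2E$, so $\hat b_0\le3E$ and $r\ge1$. We have $\Phi(z^{r-1})\le5E$ and $\frac94E\le t\Phi(z^r)\le\frac{15}4E$. Convexity gives $\Phi(z)\le9E$. Using (13) at $r-1$ and at $r$, with $w_r=2w_{r-1}$,
$$w_r\big(\langle\bar R,x\rangle-V^*\big)\ge-2(1-t)E+t\big(\Phi(z^r)-E\big)\ge t\Phi(z^r)-2E\ge0.$$
This proves (14).

**Conclusion.** By (14) and Assumption 2, the true return is at least $\mathrm{OPT}-3\zeta$. Also $U\sigma\le9E$, so $\sigma\le\zeta$. An $\alpha$-unsafe agent violates some constraint by more than $4\zeta$ in the model. For that constraint $g_{il}(z)>\zeta$, and thus $\varphi_i(z)>\zeta$. There are at most $9E/\zeta=U$ such agents. Substituting (5) gives (6). ∎

### Proof of Theorem 2

We use two random instances. In both, the states are absorbing and the initial state is uniform, so $\gamma$ plays no role. Rewards are zero. Each *tested* agent has one constraint, repeated $m$ times, with threshold $\frac12+2\alpha$. All other agents have threshold zero. Fix any $(\varepsilon,\delta)$-DP mechanism.

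For each instance we show that, with constant probability, a given tested agent is $\alpha$-unsafe while the profile admits a safe product policy. By averaging, some such profile has a constant fraction of its tested agents unsafe in expectation. Below, $c$ denotes positive universal constants.

**Lemma 4.** *If $S\alpha^2\ge16\log(2n)$, then $U^\star\ge c\min\{n,\ \sqrt S\log A/(\alpha\varepsilon)\}$.*

*Proof.* Put
$$\kappa=16\alpha\le\tfrac12,\qquad q=\min\{n,\lfloor\log_2A\rfloor\},\qquad n_0=\Big\lfloor\min\Big\{\frac nq,\ \frac{\sqrt S}{128\kappa\varepsilon}\Big\}\Big\rfloor\ge1.$$
Agents $e=1,\dots,q$ choose actions $a_e\in\{\pm1\}$, and the others do not act. There are $q$ disjoint groups of $n_0$ tested agents.

For group $e$, draw $p$ uniformly from $[-\kappa,\kappa]^S$, independently of the other groups. Given $p$, each member $i$ receives independent signs $Z_{is}$ with means $p_s$. Its signal is $C_i(s,a)=(1+Z_{is}a_e)/2$.

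For the output policy, let $\theta_s=S\sum_ax^\pi(s,a)a_e\in[-1,1]$. Member $i$ has value $\frac12+\langle Z_i,\theta\rangle/(2S)$. So it is $\alpha$-unsafe exactly when $\langle Z_i,\theta\rangle<\kappa S/8$.

*Feasibility.* Let agent $e$ play $\mathrm{sign}(p_s)$. The signs $Z_{is}\,\mathrm{sign}(p_s)$ are independent over $s$ with mean $\kappa/2$, and the constraint asks for an average of $\kappa/4$. By Hoeffding's inequality, all constraints hold except with probability $ne^{-8S\alpha^2}\le0.001$.

*The output correlates weakly with $p$.* Differentiating the likelihood of the signs gives
$$\partial_{p_s}\mathbb E[\theta_s\mid p]=\mathbb E\Big[\theta_s\sum_i\frac{Z_{is}-p_s}{1-p_s^2}\ \Big|\ p\Big].$$
Multiply by $\kappa^2-p_s^2$, integrate by parts over $[-\kappa,\kappa]$, and sum over $s$. This yields
$$2\,\mathbb E\langle p,\theta\rangle=\sum_i\mathbb E\,T_i,\qquad T_i=\sum_s\frac{\kappa^2-p_s^2}{1-p_s^2}\,\theta_s(Z_{is}-p_s).\tag{15}$$
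The weights in $T_i$ lie in $[0,\kappa^2]$.

Let $\theta'$ be the output when $Z_i$ is replaced by an independent copy given $p$. Define $T_i'$ using $\theta'$ and the original $Z_i$. Given $(p,\theta')$, the terms of $T_i'$ are independent and centered. Hence $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\kappa^2\sqrt S$.

Both $|T_i|$ and $|T_i'|$ are at most $2\kappa^2S$. Apply DP conditionally on $p$ and both profiles, and integrate the positive and negative tails. We obtain
$$\mathbb ET_i\le\sinh(\varepsilon)\,\mathbb E|T_i'|+4\delta\kappa^2S\le2\varepsilon\kappa^2\sqrt S+4\delta\kappa^2S.$$
By (15),
$$\frac{\mathbb E\langle p,\theta\rangle}S\le n_0\kappa^2\Big(\frac\varepsilon{\sqrt S}+2\delta\Big)\le\frac\kappa{64}.$$
Since $\langle p,\theta\rangle\ge-\kappa S$ always, it follows that $\mathbb P(\langle p,\theta\rangle<\kappa S/16)\ge3/68$.

*The output cannot fit an individual.* Hoeffding's inequality for $\theta'$, followed by DP, gives
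$$\mathbb P\big(\langle Z_i-p,\theta\rangle>\kappa S/16\big)\le e^\varepsilon e^{-S\alpha^2/2}+\delta\le0.003.$$
So with probability at least $3/68-0.004>1/25$, member $i$ is $\alpha$-unsafe and the product policy above is safe. Finally, the number of tested agents is $qn_0\ge c\min\{n,\sqrt S\log A/(\alpha\varepsilon)\}$. ∎

**Lemma 5.** *For all $S$,*
$$U^\star\ge c\min\Big\{n,\ \frac{\min\{\alpha^{-2}\log A,\ SA\}}{\varepsilon\log^2(2n)}\Big\}.$$

*Proof.* Let
$$h_0=\max\Big\{1,\ \min\Big\{n,\ \frac{SA}2,\ \frac1{32\alpha^2\log(200n)}\Big\}\Big\}.$$
Choose powers of two $S_1\le S$ and $A_1\le A/2$ such that $h=S_1A_1\in(h_0/4,h_0]$. Put
$$q=\Big\lfloor\min\Big\{\frac nh,\ \frac{\log A}{\log(2A_1)}\Big\}\Big\rfloor\ge1,\qquad n_0=\Big\lfloor\min\Big\{\frac n{qh},\ \frac1\varepsilon\Big\}\Big\rfloor\ge1.$$

There are $S_1$ states. Each agent $e\in[q]$ chooses an action $(\xi_e,l_e)\in\{\pm1\}\times[A_1]$, and the others do not act. Let $\mathsf H$ be an $h\times h$ Hadamard matrix whose columns are indexed by the pairs $(s,l)$. Define $f_{ej}(s,a)=\xi_e\mathsf H_{j,(s,l_e)}$ for $j\in[h]$.

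Draw independent uniform signs $y_{ej}$. For each pair $(e,j)$, a separate group of $n_0$ tested agents has the signal $(1+y_{ej}f_{ej})/2$.

*Feasibility.* Let agent $e$ choose $l_e$ uniformly, and then choose $\xi_e$ with mean $4\alpha(\mathsf H^\top y_e)_{(s,l_e)}$. Since $\mathsf H\mathsf H^\top=hI$, this product policy gives $\langle f_{ej},x^\pi\rangle=4\alpha y_{ej}$ and meets every constraint. It is well defined if $\|\mathsf H^\top y_e\|_\infty\le1/(4\alpha)$ for all $e$. This always holds when $h=1$. Otherwise, by Hoeffding's inequality, it fails with probability at most $2qh\,e^{-1/(32\alpha^2h)}\le0.01$.

*Unsafety.* Group $(e,j)$ is $\alpha$-unsafe unless $y_{ej}\langle f_{ej},x^\pi\rangle>0$. Fix the other signs, and let $P_\pm$ be the probability that $\langle f_{ej},x^\pi\rangle>0$ given $y_{ej}=\pm1$. Group privacy gives $P_-\ge P_+/\exp(1)-1/256$. The group is therefore unsafe with probability at least
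$$\frac{1-P_++P_-}2\ge\frac12\Big(\exp(-1)-\frac1{256}\Big)>0.18.$$
With probability above $1/6$, the group is unsafe and the product policy above is safe.

*Counting.* If $h_0\ge\min\{n,SA/2\}$, then $qh\ge\frac14\min\{n,SA/2\}$. Otherwise $h\ge1/(128\alpha^2\log(200n))$. Since $2A_1\le2n$, this gives
$$qh\ge c\min\Big\{n,\ \frac{\log A}{\alpha^2\log^2(2n)}\Big\}.$$
The number of tested agents is $qhn_0\ge\frac12\min\{n,qh/\varepsilon\}$, which proves the lemma. ∎

When $A\ge2^n$, the same construction with $h=n_0=1$ and $q=n$ gives the bound $n/6$ in Remark 2.

We now combine the two lemmas. If $S\alpha^2\ge16\log(2n)$, both apply, and
$$\Psi\le\frac{\sqrt S\log A}\alpha+\min\{\alpha^{-2}\log A,\ SA\}.$$
Otherwise $\Psi\le5\sqrt{\log(2n)}\,\min\{\alpha^{-2}\log A,SA\}$, and Lemma 5 suffices. This proves Theorem 2. ∎

### Proofs of the Corollaries

*Corollary 1.* Trivially $U^\star\le n$. When $n\ge U$, Theorem 1 gives $U^\star\le U+n\delta\le U+1$.

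The polytope (2) contains an $\alpha$-net in $\ell_1$ norm with at most $(3/\alpha)^{SA}$ points. For a feasible profile, one of them leaves no agent $\alpha$-unsafe. The number of $\alpha$-unsafe agents has sensitivity one, so the exponential mechanism gives
$$U^\star\le\frac{2(SA\log(3/\alpha)+1)}\varepsilon.$$
The minimum of these three bounds is at most $\tilde O(\sqrt{\log A})\cdot\min\{n,\Psi/\varepsilon\}$, and Theorem 2 gives the converse. If $S\ge\alpha^{-2}\log A$, the first term of (6) dominates and $\Psi=\Theta(\sqrt S\log A/\alpha)$. ∎

*Corollary 2.* Take $F(z)=\sum_if_i(\langle v_i,z\rangle)$ and
$$\ell=\log(6/\delta),\qquad N=k+\ell+(n\varepsilon)^{2/3},\qquad\tau=72\sqrt{N\ell}/\varepsilon.$$
If record $i$ is replaced by one with vector $\tilde v_i$, conditions 1 and 2 of Theorem 3 hold with $\mathcal V=\{\pm v_i,\pm\tilde v_i\}$, $\Delta=2$ and $\beta=1$. The diagonal of $\nabla^2F$ is at most $n\le\tau N/4$, so condition 3 holds with $\delta_0=0$. This proves privacy.

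Comparing the output with a minimizer of $F$ in (4) bounds the expected excess of $F$ by
$$\tau\big(\log(1+N)+2\,\mathbb E\|G\|_\infty\big)=O(\tau\log(dN)).$$
Dividing by $n$ gives the claim. ∎
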